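# A necessary and sufficient replacement for monotonicity in panel vector autoregressions identified with external instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Pala (2025) shows that a panel vector autoregression (PVAR) identified with an external instrument recovers a nonnegatively weighted average of linear effects, provided the first stage is linear and has the same sign for all units. I replace both restrictions on the first stage by a necessary and sufficient condition. Call a class of first stages *revealing* if, within it, the instrument cannot move individual policies while leaving their distribution unchanged. For every revealing class, one of finitely many instruments built from powers of the policy innovation identifies a nonnegatively weighted average of effects. For every other class, there are data with a relevant instrument from which no method can learn the sign of the effects. The result covers arbitrary shape restrictions when the instrument takes finitely many values, and finite-dimensional convex restrictions for any instrument. For finitely valued instruments, I also find all first-stage weights that give an identified average, and the exact condition for sign identification when effects are nonlinear.

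## 1 Introduction

External instruments are a standard source of causal content in vector autoregressions (Stock and Watson, 2018). When effects differ across units, one must ask which average of them the instrument recovers. The main theorem of Pala (2025, Theorem 2) answers this question for PVARs. Suppose that the outcome of a unit is linear in its policy, with slope $\theta$, and that its policy is linear in an independent instrument of constant conditional variance, with slope $\pi$. Then the impact response is the $\mu$-LATE, $\mathbb E[\theta\pi]/\mathbb E[\pi]$. Its weights are nonnegative under monotonicity, that is, when $\pi$ has one sign.

Aggregate instruments often violate monotonicity. A rise in interest rates increases the net interest income of creditor regions and reduces that of debtor regions. If two thirds of the units have $(\pi,\theta)=(1,1)$ and the rest have $(\pi,\theta)=(-1,4)$, every effect is positive and the $\mu$-LATE is $-2$.

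This paper determines exactly what must be assumed about the shape of the first stage. The condition is that the instrument cannot reshuffle policies across units without changing their distribution. Monotone first stages satisfy it. So do linear or concave first stages of arbitrary direction when the instrument takes three values, polynomials of degree $d$ when it takes $2d+1$ values, and continuous splines when it is continuous.

First, I show that under this condition a PVAR-IV identifies an average effect with nonnegative weights. The external instrument is replaced by a function of it times a power of the policy innovation. It suffices that the instrument moves some units: it need not move the mean policy, and its conditional variance may vary. When the condition fails, any two nondegenerate bounded distributions of effects can generate the same data. This equivalence, Theorem 2, is the main result. The $\mu$-LATE theorem is the special case with power zero.

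Second, for a finitely valued instrument, every identified average whose weights depend on the response of the policy arises from such instruments. With a linear first stage of arbitrary sign and three or four instrument values, the only one is $\mathbb E[\theta\pi^2]/\mathbb E[\pi^2]$. Third, I give the corresponding necessary and sufficient condition when effects are nonlinear. It shows that linear effects cannot be dropped from the main result.

The paper relates to three literatures. The first interprets instrumental variable estimands under monotonicity (Imbens and Angrist, 1994; Angrist, Graddy and Imbens, 2000; Kolesár and Plagborg-Møller, 2025; Chernozhukov et al., 2026). Known relaxations let the direction depend on observables (Słoczyński, 2020; Chernozhukov et al., 2026), impose monotonicity on average (Frandsen, Lefgren and Leslie, 2023), or restrict the effects of defiers (de Chaisemartin, 2017). Masten and Torgovitsky (2016) assume rank invariance instead.

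The second gives necessary and sufficient conditions for the identification of a given parameter when the treatment is discrete (Heckman and Pinto, 2018; Navjeevan, Pinto and Santos, 2023; Goff, 2024). Theorem 3 is a counterpart for a continuous policy. Theorem 2 answers a different question, namely for which first stages any sign-preserving estimand exists.

The third studies random coefficients. When both equations are linear and the instrument is continuous, the law of $\theta$ is identified without monotonicity under support or tail conditions (Masten, 2018; see also Hoderlein, Holzmann and Meister, 2017), although its mean can be irregular (Escanciano, 2023). It is also known that $k+1$ values of a regressor identify the moments of order $k$ of random coefficients (Hermann and Holzmann, 2021; Botosaru and Powell, 2026). The $\pi^2$ formula for the fully linear model follows quickly from that fact. Its instrument has the form used by Lewbel (2012) for constant effects; see also Rigobon (2003). The contribution here is the characterization for general classes of first stages, including the proof that when these instruments fail, every method does.

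Section 2 sets out the framework and Section 3 the assumptions. Section 4 contains the identification results, Section 5 discusses estimation, and Section 6 concludes. All proofs are in the supplementary material.

As for notation, powers and exponentials of a function are taken pointwise, with $f^0=1$. The Fourier transform of a density $G$ is $\hat G(\tau)=\int e^{\mathrm i\tau'x}G(x)\,dx$.

## 2 Causal framework

Units $i=1,\dots,N$ are observed at dates $t=1,\dots,T$. The vector $x_{it}=(W_{it},Y_{1,it},\dots,Y_{J,it})'$ stacks a policy and $J$ outcomes. As in Pala (2025), the PVAR is
$$
x_{it}=\alpha_i+\Phi x_{i,t-1}+\tilde x_{it},
$$
with information set $\Omega_{it}=\{\alpha_i,x_{i,t-1}\}$. The instrument $Z_{it}$ takes values in a Borel subset $\mathcal Z$ of a Euclidean space. Expectations average over units and dates, and I drop the indices $(i,t)$.

The policy innovation is $\tilde W=W-c(\Omega)$, where $c(\Omega)$ is the fitted value. The results hold for any function $c$. The symbol $Y$ stands for any one outcome, and $Y(w)$ is its value when the current policy is set to $w$. The *first stage* of a unit is the random function $F$ on $\mathcal Z$, where $F(z)$ is the policy when the instrument is set to $z$.

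**Definition 1 ($\omega$-LATE).** Let $\theta$ be the effect of a unit change in the policy, and let $\omega$ be a nonnegative function of the first stage. When the expectations exist and the denominator is positive,
$$
\omega\text{-LATE}=\frac{\mathbb E[\theta\,\omega(F)]}{\mathbb E[\omega(F)]}.
$$

The $\mu$-LATE has $F(z)=a+\pi z$ and $\omega(F)=\pi\geq0$.

To describe restrictions on the first stage, fix a finite-dimensional space $V$ of measurable real functions on $\mathcal Z$ that contains the constants. When $\mathcal Z$ is finite, $V$ may be the space of all functions.

**Definition 2 (Class).** A *class* is a nonempty Borel set $C\subset V$ such that $a+sf\in C$ whenever $f\in C$, $a\in\mathbb R$ and $s\geq0$. It is *trivial* if it contains only constants. Write
$$
V_k(C)=\operatorname{span}\{f^j:\ f\in C,\ 0\leq j\leq k\}.
$$

A class restricts the shape of the response and leaves its level and size free. It need not be closed or convex. A random element of $V$ *has all moments* if its coordinates have finite moments of every order.

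**Definition 3 (Revealing class).** A class $C$ is *revealing* if the following holds. Whenever a random element $F$ of $C$ has all moments and the law of $F(z)$ is the same for all $z\in\mathcal Z$, the function $F$ is almost surely constant.

The definition does not involve the outcome. Nondecreasing first stages are revealing, because equal means force $F(z)=F(z')$. Linear first stages on three points are revealing, because $\mathbb E[(a+\pi z)^2]$ is constant only if $\mathbb E[\pi^2]=0$. Some moment condition is needed. With independent standard Cauchy variables $\xi_1,\xi_2$, the law of $\xi_1z+\xi_2(1-z)$ is the same for all $z\in[0,1]$.

## 3 Assumptions

**Assumption 1 (Exclusion and linear effects).** $W=F(Z)$, $Y=Y(W)$, and $Y(w)=Y(0)+\theta w$.

The variables $Y(0)$, $\theta$ and $F$ may be arbitrarily dependent.

**Assumption 2 (Independence).** $(F,Y(\cdot))\perp Z\mid\Omega$.

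The conditional law of $Z$, including its variance, may depend on $\Omega$.

**Assumption 3 (First stage).** $F\in\mathcal W$ almost surely, for a known class $\mathcal W$.

Pala (2025) takes $\mathcal W=\{a+\pi z:\pi\geq0\}$ or its negative.

**Assumption 4 (Support and moments).** For each $k$, let $b_k$ be a basis of $V_k(\mathcal W)$. The matrix $S_k(\Omega)=\mathbb E[b_k(Z)b_k(Z)'\mid\Omega]$ is almost surely nonsingular. The variables $S_k(\Omega)^{-1}$, $b_k(Z)$, $F$, $Y(0)$, $\theta$ and $c(\Omega)$ have all moments.

Nonsingularity holds if $\mathcal Z$ is the conditional support of $Z$ and the functions in $V$ are continuous. Assuming every order is a convenience, and it strengthens the impossibility results. An instrument of order $k$ below needs only the nonsingularity of $S_{k+1}$ and the integrability of the terms in its formula.

A *model* is a joint law that satisfies Assumptions 1 to 4. Two models are *observationally equivalent* if they give $(\Omega,Z,W,Y)$ the same law. The instrument is *relevant* if $\mathbb E[W\mid Z,\Omega]\neq\mathbb E[W\mid\Omega]$ with positive probability.

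## 4 Identification

A *contrast* is a finite combination of evaluations, $\ell(v)=\sum_nc_nv(z_n)$. A pair $(k,\ell)$ with $k\geq0$ is *admissible* for a class $C\subset\mathcal W$ if $\ell$ vanishes on $V_k(C)$. Its *weight* and its *constructed instrument* are
$$
\omega(f)=\ell(f^{k+1}),\qquad Z^*=q(Z,\Omega)\,\tilde W^{k},\qquad q(z,\Omega)=\ell(b_{k+1})'S_{k+1}(\Omega)^{-1}b_{k+1}(z).
$$
By the binomial formula,
$$
\omega(a+sf)=s^{k+1}\omega(f),\qquad f\in C. \tag{1}
$$

**Theorem 1.** *In any model with $F\in C$ almost surely, and for any pair admissible for $C$,*
$$
\mathbb E[Z^*\mid F,Y(\cdot),\Omega]=0,\qquad
\Gamma_1:=\mathbb E[Z^*W]=\mathbb E[\omega(F)],\qquad
\Gamma_Y:=\mathbb E[Z^*Y]=\mathbb E[\theta\,\omega(F)].
$$

Thus $Z^*$ is a valid instrument although it contains the endogenous policy. Since $\mathbb E[Z^*\mid\Omega]=0$, the variables $W$ and $Y$ can be replaced by their innovations, so $\Gamma_Y/\Gamma_1$ is the impact response of the PVAR-IV with instrument $Z^*$.

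If $\omega\geq0$ on $C$, both possible values of the first stage are informative. If $\Gamma_1>0$, the ratio is an $\omega$-LATE. If $\Gamma_1=0$, almost every unit lies in the smaller class where $\omega$ vanishes, and more pairs become admissible.

**Definition 4 (Ladder).** A *ladder* for $\mathcal W$ is a finite list of pairs $(k_r,\ell_r)$, $r=1,\dots,R$, called rungs, with the following properties. Starting from $C_1=\mathcal W$, rung $r$ is admissible for $C_r$, its weight $\omega_r$ is nonnegative on $C_r$, and $C_{r+1}=\{f\in C_r:\omega_r(f)=0\}$. The last class $C_{R+1}$ is trivial.

Each $C_r$ is a class by (1). A ladder depends on $\mathcal W$ and not on the data. Write $\Gamma_1^{(r)}$ and $\Gamma_Y^{(r)}$ for the moments of the instrument of rung $r$.

**Theorem 2.** *Suppose that $\mathcal Z$ is finite or that $\mathcal W$ is convex. The following are equivalent.*

*(a) $\mathcal W$ is revealing.*

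*(b) $\mathcal W$ has a ladder.*

*(c) There are no two observationally equivalent models with a relevant instrument such that $\theta>0$ almost surely in one and $\theta<0$ almost surely in the other.*

*If these conditions hold, then in every model in which $F$ is nonconstant with positive probability, some rung has $\Gamma_1^{(r)}\neq0$. For the first such rung, $\omega_r(F)\geq0$ almost surely and*
$$
\Gamma_Y^{(r)}/\Gamma_1^{(r)}=\omega_r\text{-LATE}. \tag{2}
$$
*There is a ladder with all $k_r\leq K-2$ if $\mathcal Z$ has $K$ points, and one with all $k_r\leq1$ if $\mathcal W$ is convex.*

*If the conditions fail, take any two nondegenerate compactly supported laws $\Lambda_1,\Lambda_2$ on $\mathbb R$ and any $\beta\in\mathbb R$. There are two observationally equivalent models, with a relevant instrument and $\mathbb E[Y-\beta W\mid Z,\Omega]=0$, in which $\theta$ has laws $\Lambda_1$ and $\Lambda_2$ respectively.*

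A ladder implies (a), (c) and (2) for any $\mathcal Z$ and $\mathcal W$. The substance of the theorem is the converse, which is where finiteness or convexity is used. Repeated passage to zero sets, in the manner of facial reduction (Borwein and Wolkowicz, 1981), either produces a ladder or stops at a class in which the leading terms of every moment of the policy can be made to cancel. The proof then chooses the intercepts so that this cancellation becomes an exact equality of distributions. In the resulting data, all conventional instrumental variable estimands agree on an arbitrary number $\beta$.

For $\mathcal W=\{a+\pi z:\pi\geq0\}$, a ladder has one rung, with $k=0$, $\omega=\pi$ and $q=(Z-\mathbb E[Z\mid\Omega])/\operatorname{var}(Z\mid\Omega)$. With constant conditional variance, (2) is then the $\mu$-LATE formula of Pala (2025). The next result shows how much further the condition reaches.

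**Proposition 1.** *A convex class $\mathcal W$ is revealing if and only if there are no functions $u_1,\dots,u_n\in\mathcal W\cap(-\mathcal W)$, not all constant, with*
$$
u_1^2+\dots+u_n^2=1\quad\text{on }\mathcal Z. \tag{3}
$$
*Moreover:*

*(i) Polynomials of degree at most $d$, $d\geq1$, in a scalar instrument with $K\geq2$ values, possibly infinitely many, are revealing if and only if $K\geq2d+1$.*

*(ii) Continuous piecewise polynomials on an interval, with given degree and finitely many given knots, are revealing.*

*(iii) Linear first stages $a+\pi'z$, with $\pi$ unrestricted, on a product of sets with at least two points each, are revealing if and only if no component of the instrument is binary.*

*(iv) For each $n\geq2$ there is a revealing class on $2n$ points for which every ladder has a rung with $k_r\geq n-1$.*

Parts (i) to (iii) place no restriction on the direction of any unit. Part (iv) shows that no fixed number of moments suffices for nonconvex classes.

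A natural class that fails is that of constant or strictly monotone first stages on a finite set, with the direction free to differ across units. It is symmetric and spans all functions, so every nonnegative admissible weight vanishes on it and it has no ladder.

The linear and concave cases have a simple form, which does not require a finite-dimensional class.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $Z$ be scalar with at least three support points given $\Omega$, and suppose the terms below are integrable. Let $Q$ be the residual from projecting $Z^2$ on $(1,Z)$ given $\Omega$, and put $q=Q/\mathbb E[Q^2\mid\Omega]$.*

*(i) If $F(z)=a+\pi z$ on the conditional support and $\Pr(\pi\neq0)>0$, then*
$$
\frac{\mathbb E[q\tilde W\,Y]}{\mathbb E[q\tilde W\,W]}=\frac{\mathbb E[\theta\pi^2]}{\mathbb E[\pi^2]}. \tag{4}
$$

*(ii) If $F$ is almost surely concave on an interval containing $\mathcal Z$, then $\omega=-\mathbb E[qF(Z)\mid F,\Omega]\geq0$. If $\mathbb E[qW]\neq0$, then $\mathbb E[qY]/\mathbb E[qW]=\mathbb E[\theta\omega]/\mathbb E[\omega]$. Otherwise $W=a+\pi Z$ almost surely for some functions $a,\pi$ of $(F,\Omega)$, and (4) holds if $\Pr(\pi\neq0)>0$.*

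In the example of the introduction, (4) equals $2$.

One may ask whether other weights could be identified by other methods. With a finitely valued instrument, the constructed instruments exhaust the possibilities.

**Theorem 3.** *Let $\mathcal Z$ have $K$ points, and let $\omega:\mathcal W\to[0,\infty)$ be Borel, with $\omega(0)=0$ and $\omega(a+f)=\omega(f)$ for all constants $a$. The $\omega$-LATE is identified, over the models in which it is defined, if and only if*
$$
\omega(f)=\sum_{k=0}^{K-2}\ell_k(f^{k+1}),\qquad f\in\mathcal W, \tag{5}
$$
*for pairs $(k,\ell_k)$ admissible for $\mathcal W$. It is then the PVAR-IV estimand for the sum of their constructed instruments.*

For linear first stages of arbitrary sign, (5) says that $\omega$ is a polynomial in $\pi$ of degree at most $K-1$ that vanishes at zero. With $K=2$, no nonzero such weight is nonnegative. With $K=3$ or $K=4$, only multiples of $\pi^2$ are. The weight $|\pi|$ is not identified for any finite $K$.

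Kolesár and Plagborg-Módller (2025) warn that identification from higher moments is fragile when effects are nonlinear. The next theorem gives the exact boundary in the present setting. Call a ladder a *threshold ladder* if every $k_r$ is zero and $\ell_r(\mathbf 1\{f\geq y\})\geq0$ for all $f\in C_r$ and $y\in\mathbb R$.

**Theorem 4.** *Let $\mathcal Z$ be finite. Keep Assumptions 1 to 3 but let $Y(\cdot)$ be arbitrary, and suppose that $F$, $Y(F(z))$ and $1/\Pr(Z=z\mid\Omega)$ have all moments.*

*(a) Suppose $\mathcal W$ has a threshold ladder and $F$ is nonconstant with positive probability. For a rung $\ell_r(v)=\sum_zc_zv(z)$, use the instrument that equals $c_z/\Pr(Z=z\mid\Omega)$ when $Z=z$. The first rung with $\Gamma_1^{(r)}\neq0$ identifies a nonnegatively weighted average of the slopes of $Y(\cdot)$ between consecutive values of $F$.*

*(b) If $\mathcal W$ has no threshold ladder, there are two observationally equivalent models with a relevant instrument and the following properties. In the first, $Y(\cdot)$ is nondecreasing and $\mathbb E[Y(w)\mid F]$ is strictly increasing on the range of $F$. In the second, both directions are reversed.*

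Part (a) is the argument of Angrist, Graddy and Imbens (2000), with average monotonicity imposed at each threshold. Part (b) shows that this condition, applied rung by rung, is necessary. Linear first stages of arbitrary sign have no threshold ladder, because $\mathbf 1\{z>y\}+\mathbf 1\{z\leq y\}=1$. For linear first stages on a finite set of at least three points, one can therefore give up monotonicity or linear effects, but not both.

I close this section with the dynamics. The rung and the weights in (2) depend only on the first stage, so they are common to all outcomes and horizons. Suppose the PVAR is structural, in the sense that setting $W_{it}$ leaves later innovations unchanged. The response of a unit at horizon $h$ is then $\Phi^h(1,\theta_1,\dots,\theta_J)'$. With $\Gamma=\mathbb E[Z^*\tilde x]$, the impulse response $\Phi^h\Gamma/\Gamma_1$ is its $\omega_r$-weighted average. Without a structural PVAR, (2) applies directly to $Y=Y_{j,i,t+h}$, provided Assumptions 1 and 2 hold for that outcome.

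## 5 Estimation and inference

Suppose that the instrument is independent of $\Omega$ and has the same law for all units. In a shift-share design, $Z$ can be an unpredictable aggregate shift, with the exposure absorbed into $F$. Take $c=0$.

For each rung, regress $W^{k_r+1}$ and $W^{k_r}Y$ on $b_{k_r+1}(Z)$ in the pooled sample. Applying $\ell_r$ to the two fitted functions gives $\hat\Gamma_1^{(r)}$ and $\hat\Gamma_Y^{(r)}$. Let $\hat r$ be the first rung with $\hat\Gamma_1^{(r)}>T^{-1/4}$, or the last rung if there is none, and set $\hat\beta=\hat\Gamma_Y^{(\hat r)}/\hat\Gamma_1^{(\hat r)}$. For (4), $\hat\beta$ is the ratio of the coefficients on $Z^2$ in the regressions of $WY$ and $W^2$ on $(1,Z,Z^2)$.

**Proposition 2.** *In this setting, let Assumptions 1 to 4 hold, let $\mathcal W$ have a ladder, and let $F$ be nonconstant with positive probability. Fix $N$, and suppose that $(W_{it},Y_{it},Z_{it})_{i\leq N}$ is strictly stationary and strongly mixing, with coefficients $O(s^{-2})$ at lag $s$. Let $r$ be the rung in (2). As $T\to\infty$, $\Pr(\hat r=r)\to1$ and*
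$$
\sqrt T\,(\hat\beta-\omega_r\text{-LATE})\xrightarrow{d}N(0,\varsigma^2)
$$
*for some finite $\varsigma^2\geq0$.*

Dependence across units is unrestricted. The result holds for each fixed model. It is not uniform over models in which the first stage of a rung is close to zero.

## 6 Conclusions

With linear effects, a causal interpretation of an instrumented PVAR requires neither a monotone nor a linear first stage. It requires that the instrument cannot move individual policies without moving their distribution. Under this condition, an instrument built from the policy innovation delivers an average effect with nonnegative weights. Without it, there are data in which the instrument is relevant and the sign of the effects is not identified. I have not proved the equivalence for nonconvex classes with an infinitely valued instrument, where a ladder is only shown to be sufficient.

# Supplementary material

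## S1 Proofs

A *series* means a power series in $u$ with real coefficients and positive radius of convergence. I use three elementary facts.

**(F1)** Every linear functional on a finite-dimensional space of functions is a contrast, because evaluations span the dual space.

**(F2)** Let $S$ be a subset of a finite-dimensional real space $E$ on which no nonzero linear functional is nonnegative. By separation, the convex cone generated by $S$ is $E$. Hence any finite list in $S$ can be enlarged to one that spans $E$ and has a strictly positive combination equal to zero. To see this, add a spanning subset of $S$, and write minus the sum of the list as a nonnegative combination of elements of $S$.

**(F3)** If $A(u)$ is a matrix of series and $A(0)$ has a right inverse $J$, then $A^+(u)=J(A(u)J)^{-1}$ is a matrix of series and a right inverse of $A(u)$ near zero.

**Proof of Theorem 1.** By the definition of $q$, $\mathbb E[q(Z,\Omega)v(Z)\mid\Omega]=\ell(v)$ for all $v\in V_{k+1}(\mathcal W)$. Condition on $(F,Y(\cdot),\Omega)$, which by Assumption 2 leaves the law of $Z$ given $\Omega$ unchanged.

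The conditional mean of $Z^*$ is $\ell((F-c)^k)$, which is zero because $(F-c)^k\in V_k(C)$. That of $Z^*W$ is $\ell((F-c)^kF)=\ell(F^{k+1})=\omega(F)$. That of $Z^*Y=Y(0)Z^*+\theta Z^*W$ is therefore $\theta\omega(F)$. ∎

Theorem 2 needs three lemmas. Call a class $C$ *balanced at order $k$* if, for every admissible $(k,\ell)$, a weight that is nonnegative on $C$ is zero on $C$.

**Lemma S1 (Reduction).** *(i) Either $\mathcal W$ has a ladder, or it contains a nontrivial class that is balanced at every order. If $\mathcal Z$ has $K$ points, the ladder in the first alternative has all $k_r\leq K-2$.*

*(ii) If $\mathcal W$ is convex, either it has a ladder with all $k_r\leq1$, or it contains a nontrivial class that is a linear space and is balanced at order one.*

*Proof.* (i) Start from $C_1=\mathcal W$. While $C_r$ is not balanced at every order, choose an admissible pair whose weight $\omega_r$ is nonnegative and not identically zero on $C_r$, and let $C_{r+1}$ be its zero set in $C_r$. Each $\omega_r$ is a polynomial on $V$ that vanishes on $C_{r+1}$ but not on $C_r$. The ideals of polynomials vanishing on $C_r$ thus increase strictly, and by Hilbert's basis theorem the process stops. If the last class is trivial, the pairs form a ladder. Otherwise the second alternative holds.

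If $\mathcal Z$ has $K$ points, each $f$ satisfies the monic equation $\prod_z(f-f(z))=0$ of degree $K$. Hence $V_k(C)=V_{K-1}(C)$ for all $k\geq K-1$, and a nonzero weight requires $k\leq K-2$.

(ii) Suppose $C_r$ is convex. If it is not a linear space, it is a proper convex cone in its span, so some nonzero functional on the span is nonnegative on it. This functional vanishes on constants because $\pm1\in C_r$. By (F1) it gives a rung of order zero, whose zero set is convex.

If $C_r$ is a linear space that is not balanced at order one, take a rung of order one with nonzero weight. The weight is a positive semidefinite quadratic form on $C_r$, so its zero set is a proper subspace. Each step lowers the dimension of the span, so the process stops at one of the two alternatives. ∎

The next lemma and the proof of Theorem 3 share some notation. Let $\mathcal Z$ have $K$ points and let $C$ be a class. Put $E=V_{K-1}(C)$, which contains all powers of all elements of $C$. In the Euclidean inner product, let $P_0$ be the projection on the constants, and let $P_k$ be the projection on the orthogonal complement of $V_{k-1}(C)$ in $V_k(C)$. Define
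$$
M(f)=\sum_{k=0}^{K-1}P_kf^k.
$$
Given $f_1,\dots,f_n\in C$, let $A(u)$ be the linear map from $\mathbb C^n$ to the complexification of $E$ with columns
$$
\sum_{k=0}^{K-1}\frac{k!}{u^k}P_ke^{uf_l}=\sum_{k=0}^{K-1}\sum_{j\geq k}\frac{k!}{j!}\,u^{j-k}P_kf_l^{\,j}.
$$
The equality holds because $P_kf^j=0$ for $j<k$. So $A(u)$ is a matrix of series, $A(0)$ has columns $M(f_l)$, and for every $H\in\mathbb C^n$,
$$
\sum_lH_le^{uf_l}=\sum_{k=0}^{K-1}\frac{u^k}{k!}P_kA(u)H. \tag{S1}
$$

**Lemma S2 (Cancellation).** *Let $C$ be a nontrivial class. Suppose that $\mathcal Z$ is finite and $C$ is balanced at every order, or that $C$ is a linear space balanced at order one. Then there are a compactly supported probability law $\sigma$ on the nonconstant elements of $C$, a nonconstant $f_0\in V$, and series $H_0(u,f)$ and $H_1(u,f)$ with $H_0(0,f)=1$, such that for all $z$ and all complex $u$ near zero,*
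$$
\int H_0(u,f)e^{uf(z)}\sigma(df)=1,\qquad \int H_1(u,f)e^{uf(z)}\sigma(df)=uf_0(z). \tag{S2}
$$
*The coefficients of $u^j$ in both series are bounded by $\bar M^{j+1}$, for a constant $\bar M$ that does not depend on $f$.*

*Proof. Finite case.* Let $E_0$ be the orthogonal complement of the constants in $E$. Suppose that a nonzero $v\in E_0$ satisfies $\langle v,M(f)-1\rangle\geq0$ on $C$, and let $k\geq1$ be the smallest index with $P_kv\neq0$. Replace $f$ by $sf$, divide by $s^k$ and let $s\downarrow0$. This gives $\langle P_kv,f^k\rangle\geq0$ on $C$.

The contrast $\langle P_kv,\cdot\rangle$ vanishes on $V_{k-1}(C)$. By balance it also vanishes at every $f^k$, and so on $V_k(C)$. Since $P_kv\in V_k(C)$, this forces $P_kv=0$, a contradiction.

By (F2), there are distinct $f_1,\dots,f_n\in C$ and probabilities $p_l>0$ such that the vectors $M(f_l)-1$ span $E_0$ and have $p$-average zero. Constant $f_l$ give zero vectors and can be discarded. Then $A(0)p=1$, so the range of $A(0)$ contains $1$ and $E_0$, and equals $E$.

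Take a nonzero $f_0$ in the range of $P_1$, and let $\sigma$ put mass $p_l$ on $f_l$. Using (F3), define
$$
p_lH_0(u,f_l)=\bigl[p+A^+(u)(1-A(u)p)\bigr]_l,\qquad p_lH_1(u,f_l)=\bigl[A^+(u)f_0\bigr]_l.
$$
The map $A(u)$ sends the two bracketed vectors to $1$ and $f_0$, so (S1) gives (S2). Also $H_0(0,f_l)=1$. The coefficient bound holds because there are finitely many series.

*Linear case.* Let $1,\varphi_1,\dots,\varphi_d$ be a basis of $C$. The squares of elements of $C$ span $V_2(C)/C$, and by balance and (F1) no nonzero functional on this quotient is nonnegative on them. By (F2), $-\sum_j\varphi_j^2$ equals a finite sum of such squares modulo $C$. Hence $\varphi'\Sigma\varphi\in C$ for a positive definite matrix $\Sigma$.

Completing the square, $(\varphi-v)'\Sigma(\varphi-v)$ is constant for some $v\in\mathbb R^d$. The constant is positive because $\varphi$ is nonconstant. After an invertible affine change of $\varphi$, I may thus assume
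$$
\|\varphi(z)\|=1\quad\text{for all }z. \tag{S3}
$$

Let $\xi$ be uniform on the unit sphere of $\mathbb R^d$, let $\sigma$ be the law of $f=\xi'\varphi$, and put $\chi(u)=\mathbb E e^{u\xi_1}$. By rotation invariance,
$$
\mathbb E\,e^{u\xi'\varphi(z)}=\chi(u),\qquad \mathbb E\,\xi_1e^{u\xi'\varphi(z)}=\chi'(u)\varphi_1(z).
$$
Since $\chi(0)=1$ and $\chi'(u)=u/d+O(u^3)$, the choices $H_0=1/\chi(u)$, $H_1=\xi_1u/\chi'(u)$ and $f_0=\varphi_1$ have all the required properties. ∎

The series in (S2) need not be characteristic functions. The next lemma turns them into positive densities. Its infinite product is the device of Ingham (1934).

**Lemma S3 (Smoothing).** *There are an even probability density $g>0$ on $\mathbb R$ with all moments and a constant $B$ such that $|g^{(j)}|\leq B^jg$ for all $j\geq0$, and $\hat g$ vanishes outside $[-B,B]$.*

*Let $G(x)=\lambda^{-2}g(x_1/\lambda)g(x_2/\lambda)$ and $D_\theta=-(\partial_1+\theta\partial_2)$. Let $H$ be a series whose coefficient of $u^j$ is bounded by $\bar M^{j+1}$, and suppose $\delta:=\bar MB(1+|\theta|)/\lambda\leq1/2$. Then $H(D_\theta)G$ is a well-defined real function,*
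$$
|H(D_\theta)G-H(0)G|\leq2\bar M\delta\,G, \tag{S4}
$$
*and its Fourier transform is $H(\mathrm i(\tau_1+\theta\tau_2))\hat G(\tau)$, read as zero off the support of $\hat G$. The same holds in one dimension for $g_\lambda=\lambda^{-1}g(\cdot/\lambda)$ and $D=-d/dx$.*

*Proof.* Let $a_j=j^{-3/2}$ and $\kappa(\zeta)=\prod_{j\geq1}\{\sin(a_j\zeta)/(a_j\zeta)\}^2$. This function is entire, even, nonnegative on $\mathbb R$, and equal to one at zero. We have $|\sin\zeta/\zeta|\leq e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$ and $\sum_ja_j<3$. Also $a_j|\zeta|\geq e$ for $j\leq(|\zeta|/e)^{2/3}$. Since $2e^{-2/3}>1$,
$$
|\kappa(y+\mathrm i\eta)|\leq\exp\bigl(2+6|\eta|-|y|^{2/3}\bigr).
$$

Let $\rho(x)=e^{-\sqrt{|x|}}$, so that $e^{-\sqrt{|y|}}\leq\rho(x-y)/\rho(x)\leq e^{\sqrt{|y|}}$. Let $g$ be $\kappa*\rho$, normalized to integrate to one. It is even and entire, and for positive constants $c_1\leq c_2$,
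$$
g(x)\geq c_1\rho(x),\qquad |g(x+\mathrm i\eta)|\leq c_2e^{6|\eta|}\rho(x).
$$
In particular $g$ has all moments. For $j\geq1$, Cauchy's estimate on the circle of radius $j$ around $x$ gives
$$
|g^{(j)}(x)|\leq j!\,j^{-j}c_2e^{7j}\rho(x)\leq B^jg(x),\qquad B=e^7c_2/c_1.
$$
Thus $|\tau|^j|\hat g(\tau)|\leq B^j$ for all $j$, which gives the support of $\hat g$.

By the binomial formula, $|D_\theta^jG|\leq\{B(1+|\theta|)/\lambda\}^jG$. Summing a geometric series gives (S4) and justifies taking Fourier transforms term by term. The one-dimensional case is identical. ∎

**Proof of Theorem 2.**

*Step 1 (a ladder gives (2) and (c)).* Suppose $F\in C_r$ almost surely, as is true for $r=1$. By Theorem 1, $\Gamma_1^{(r)}=\mathbb E[\omega_r(F)]$, with $\omega_r(F)\geq0$. If this is zero, then $F\in C_{r+1}$ almost surely. If it is zero for every $r$, then $F$ is almost surely constant. Otherwise Theorem 1 gives (2) at the first rung where it is nonzero.

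A relevant instrument implies that $F$ is nonconstant with positive probability. The rung and the ratio in (2) are functions of the observed law. The ratio is positive if $\theta>0$ and negative if $\theta<0$, which proves (c).

*Step 2 (a ladder gives (a)).* Let $F\in C_r$ almost surely, with all moments and with the law of $F(z)$ free of $z$. Then $\mathbb E[\omega_r(F)]$ is $\ell_r$ applied to the constant function $z\mapsto\mathbb E[F(z)^{k_r+1}]$, and so is zero. Hence $F\in C_{r+1}$ almost surely. By induction $F$ is almost surely constant.

*Step 3 (construction).* Suppose that $\mathcal W$ contains a class as in Lemma S2, and take $\sigma$, $f_0$, $H_0$ and $H_1$ from that lemma. For $\Lambda\in\{\Lambda_1,\Lambda_2\}$, with mean $\bar\theta$ and variance $v$, put
$$
e_\Lambda(\theta)=1+(\beta-\bar\theta)(\theta-\bar\theta)/v.
$$
This function is bounded on the support of $\Lambda$, with $\int e_\Lambda\,d\Lambda=1$ and $\int\theta e_\Lambda\,d\Lambda=\beta$. Set
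$$
H(u,f,\theta)=H_0(u,f)+\varepsilon\,e_\Lambda(\theta)H_1(u,f).
$$
Choose $\varepsilon>0$ so small that $H(0,f,\theta)\in[1/2,3/2]$ for both laws. By (S4), for one large $\lambda$ common to both laws,
$$
G/4\leq H(D_\theta,f,\theta)G\leq2G.
$$
Enlarge $\lambda$ so that (S2) applies at $u=\mathrm i(\tau_1+\theta\tau_2)$ throughout the support of $\hat G$. Give $(\theta,f,x)$, with $x\in\mathbb R^2$, the law
$$
\Lambda(d\theta)\,\sigma(df)\,\bigl[H(D_\theta,f,\theta)G\bigr](x)\,dx.
$$
By (S2) at $u=0$, the mass in $(f,x)$ is one for each $\theta$. So this is a probability law under which $\theta\sim\Lambda$. Define
$$
F=x_1+f,\qquad Y(w)=x_2+\theta(w-x_1).
$$
Then $F\in\mathcal W$, $F$ is nonconstant, and $F$, $Y(0)$ and $\theta$ have all moments.

Draw $Z$ independently from any law that satisfies Assumption 4. One always exists: put rapidly decreasing masses on a countable set on which no nonzero element of any $V_k(\mathcal W)$ vanishes identically. Make the draws independent over units and dates, so that $\Omega$ is independent of the current variables. This defines a model.

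*Step 4 (the observed law).* Given $Z=z$, $(W,Y)=x+(1,\theta)f(z)$. With $u=\mathrm i(\tau_1+\theta\tau_2)$, Lemma S3 and (S2) show that its characteristic function is
$$
\hat G(\tau)\iint H(u,f,\theta)e^{uf(z)}\sigma(df)\Lambda(d\theta)
=\hat G(\tau)\bigl\{1+\mathrm i\varepsilon(\tau_1+\beta\tau_2)f_0(z)\bigr\}. \tag{S5}
$$
The right side does not depend on $\Lambda$, so the two models are observationally equivalent. Since $G$ has mean zero, differentiating at $\tau=0$ gives
$$
\mathbb E[W\mid Z=z]=\varepsilon f_0(z),\qquad \mathbb E[Y\mid Z=z]=\beta\varepsilon f_0(z).
$$
The function $f_0$ is a nonconstant element of $V_1(\mathcal W)$, so the instrument is relevant by Assumption 4.

This gives the models in the last assertion of the theorem. Taking $\Lambda_1$ on $[1,2]$ and $\Lambda_2$ on $[-2,-1]$ shows that (c) fails. With $\varepsilon=0$, the same construction gives a nonconstant $F\in\mathcal W$ whose marginals, by (S5), do not depend on $z$. So (a) fails.

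*Step 5 (conclusion).* Apply Lemma S1(i) if $\mathcal Z$ is finite, and Lemma S1(ii) if $\mathcal W$ is convex. In the first alternative there is a ladder with the stated orders, and Steps 1 and 2 give (a), (c) and (2). In the second, Steps 3 and 4 show that (a) and (c) fail, and then (b) fails by Step 2. ∎

**Proof of Proposition 1.** For a convex class, $\mathcal W\cap(-\mathcal W)$ is a linear space. Suppose (3) has a nonconstant solution, and let $\xi$ be a standard normal vector. Then $F=\sum_j\xi_ju_j$ lies in $\mathcal W$, is almost surely nonconstant, and has $N(0,1)$ marginals. Conversely, a class that is not revealing has no ladder, so Lemma S1(ii) and (S3) provide a nonconstant solution of (3).

(i) If $K\geq2d+1$, the polynomial $\sum_ju_j^2-1$ has more zeros than its degree allows and vanishes on $\mathbb R$. Each $u_j$ is then bounded, hence constant. If $K\leq d+1$, the class contains a nonconstant function with values $\pm1$.

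If $d+1<K\leq2d$, take a monic polynomial $P$ of degree $2d$ that vanishes on $\mathcal Z$. For small $\epsilon>0$, $1+\epsilon P$ is positive on $\mathbb R$, so it equals $u_1^2+u_2^2$ for polynomials of degree at most $d$. These are not both constant on $\mathbb R$. Since $K>d$, they are not both constant on $\mathcal Z$.

(ii) By (i), a solution of (3) is constant on each piece. By continuity it is constant.

(iii) If every component has at least three values, (i) with $d=1$ shows that a solution of (3) is constant in each coordinate. A binary component can be mapped affinely onto $\{-1,1\}$, which solves (3).

(iv) Let $\mathcal Z$ be the set of $2n$-th roots of unity. Let $\mathcal W$ consist of the functions $f(z)=a+s\operatorname{Re}(\zeta z)$ with $s\geq0$ and $\zeta^n=1$. The contrast $\ell(v)=\sum_zz^nv(z)$ is real and annihilates $z^j$ for $|j|<n$. So $(n-1,\ell)$ is admissible, and its weight is $\ell(f^n)=4n(s/2)^n$. This is a ladder, and $\mathcal W$ is revealing.

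For $k+1<n$, the function $\sum_\zeta\{\operatorname{Re}(\zeta z)\}^{k+1}$ is constant in $z$. Any admissible weight of order $k$ therefore sums to zero over $\zeta$, and by (1) it vanishes on $\mathcal W$ if it is nonnegative. Such rungs leave $\mathcal W$ unchanged. ∎

**Proof of Corollary 1.** Given $\Omega$, $q$ is orthogonal to $1$ and $Z$, and $\mathbb E[qZ^2\mid\Omega]=1$. If $W=a+\pi Z$, the means of $q\tilde W$ and $q\tilde WW$ given $(F,Y(\cdot),\Omega)$ are therefore $0$ and $\pi^2$. This proves (i).

For (ii), $Q$ is the monic orthogonal polynomial of degree two for the conditional law of $Z$. Hence $Q=(Z-z_1)(Z-z_2)$, with $z_1<z_2$ inside the convex hull of the conditional support. Let $\bar F$ be the affine function that agrees with $F$ at $z_1$ and $z_2$. Concavity gives $Q\{F(Z)-\bar F(Z)\}\leq0$, and $Q$ is conditionally orthogonal to $\bar F(Z)$. So $\omega\geq0$, with equality only if $F(Z)=\bar F(Z)$ with conditional probability one.

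Finally, $\mathbb E[qW]=-\mathbb E[\omega]$ and $\mathbb E[qY]=-\mathbb E[\theta\omega]$. If the first is zero, then $W=\bar F(Z)$ almost surely and the argument for (i) applies. ∎

**Proof of Theorem 3.** Sufficiency follows by summing the identities of Theorem 1.

For necessity, use the notation before Lemma S2 with $C=\mathcal W$. Suppose first that $\omega(f)=\langle v,M(f)\rangle$ on $\mathcal W$ for some $v\in E$. Then $\omega(0)=0$ gives $\langle v,1\rangle=0$, and (5) holds with $\ell_k=\langle P_{k+1}v,\cdot\rangle$.

Otherwise $\omega$ is not a linear function of $M$, so there are $f_1,\dots,f_n\in\mathcal W$ and $\nu\in\mathbb R^n$ with
$$
\sum_l\nu_lM(f_l)=0,\qquad \sum_l\nu_l\omega(f_l)\neq0.
$$
Applying $P_0$ gives $\sum_l\nu_l=0$. Since $M(sf)=\sum_ks^kP_kf^k$, the span of $M(\mathcal W)$ contains every $P_kf^k$ and equals $E$. Enlarge the list, with $\nu_l=0$ on the new entries, so that $A(0)$ is onto.

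Let $p$ be uniform on the list, and let $p^*=p+\epsilon\nu$, with $\epsilon>0$ so small that all entries are positive. Define
$$
H(u)=p^*+A^+(u)A(u)(p-p^*).
$$
Then $H(0)=p^*$ and $A(u)H(u)=A(u)p$. By (S1),
$$
\sum_lH_l(u)e^{uf_l}=\sum_lp_le^{uf_l}. \tag{S6}
$$

Consider two populations with $\theta=1$, $F=x_1+f_l$ and $Y(w)=x_2+w-x_1$. In the first, $(l,x)$ has density $p_lG(x)$. In the second, it has density $[H_l(D_1)G](x)$. For large $\lambda$ the latter is positive by (S4), and it gives $l$ the law $p^*$. By Lemma S3 and (S6), the two populations give $(W,Y)$ the same law for every $z$.

Mix each population equally with a common one in which $\theta=0$, $Y(0)=0$ and $F=f_l$ with probability $p_l$. Draw $Z$ as in Step 3 of the proof of Theorem 2. The resulting models are observationally equivalent, and their $\omega$-LATEs are
$$
\frac12\qquad\text{and}\qquad\frac{\sum_lp^*_l\omega(f_l)}{\sum_lp^*_l\omega(f_l)+\sum_lp_l\omega(f_l)}\neq\frac12.
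$$
The denominators are positive because some $\omega(f_l)$ is. ∎

**Proof of Theorem 4.** (a) Let $w_0<\dots<w_m$ be the values of $F$. Put
$$
\theta_j=\frac{Y(w_j)-Y(w_{j-1})}{w_j-w_{j-1}},\qquad \omega_{rj}=(w_j-w_{j-1})\,\ell_r(\mathbf 1\{F\geq w_j\}).
$$
We have $Y(F(z))=Y(w_0)+\sum_j\theta_j(w_j-w_{j-1})\mathbf 1\{F(z)\geq w_j\}$, and likewise for $F(z)$. The instrument represents $\ell_r$ on all functions of $z$, and $\ell_r(1)=0$. Hence
$$
\Gamma_Y^{(r)}=\mathbb E\sum_j\omega_{rj}\theta_j,\qquad \Gamma_1^{(r)}=\mathbb E\sum_j\omega_{rj}=\mathbb E[\omega_r(F)].
$$
The $\omega_{rj}$ are nonnegative when $F\in C_r$, and the induction in Step 1 of the proof of Theorem 2 applies.

(b) Start from $C=\mathcal W$. Suppose some contrast vanishes on constants, is nonnegative on all indicators $\mathbf 1\{f\geq y\}$ with $f\in C$, and is positive on one of them. By the formula for $\omega_{rj}$, it is nonnegative and not identically zero on $C$. Replace $C$ by its zero set, which lowers the dimension of the span. Since there is no threshold ladder, this process stops at a nontrivial class $C$ for which no such contrast exists.

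There are finitely many indicators on $\mathcal Z$. Choose nonconstant $f_1,\dots,f_n\in C$ that generate all the nonconstant indicators arising from $C$. Put $I_{ly}=\mathbf 1\{f_l\geq y\}$ for $y\in f_l(\mathcal Z)$, and let $E$ be their span, which contains the constants. By (F2), applied to $E$ modulo constants, there are numbers $p_{ly}$, positive whenever $y>\min f_l$, with $\sum_{l,y}p_{ly}I_{ly}=0$.

Every function of $f_l$ lies in $E$. So the matrix $A(u)$ with columns $I_{ly}e^{uf_l}$ maps into the complexification of $E$, and $A(0)$ is onto. The vector of series $H(u)=p-A^+(u)A(u)p$ satisfies $H(0)=p$ and
$$
\sum_{l,y}H_{ly}(u)I_{ly}e^{uf_l}=0. \tag{S7}
$$
Let $\psi_{ly}=H_{ly}(D)g_\lambda$. By Lemma S3, for large $\lambda$ the ratio $\psi_{ly}/g_\lambda$ is bounded, and it is positive when $y>\min f_l$.

Choose probabilities $\gamma_l>0$ such that $\sum_l\gamma_lf_l$ is nonconstant. Draw $l\sim\gamma$, $a\sim g_\lambda$ and a uniform $Z$ independently, and set $F=a+f_l$. The instrument is then relevant. Define
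$$
m(w)=\frac{\sum_y\psi_{ly}(a)\mathbf 1\{w\geq a+y\}}{\gamma_lg_\lambda(a)}\qquad\text{for }w\geq\min F,
$$
and $m(w)=m(\min F)$ for smaller $w$. This function is uniformly bounded, nondecreasing, and strictly increasing on the range of $F$. By (S7), for every $z$ and $\tau$,
$$
\mathbb E\bigl[m(F(z))e^{\mathrm i\tau F(z)}\bigr]=\hat g_\lambda(\tau)\sum_{l,y}H_{ly}(\mathrm i\tau)I_{ly}(z)e^{\mathrm i\tau f_l(z)}=0.
$$
Hence $\mathbb E[m(W)\mid W,Z]=0$.

Take an independent uniform variable $U$ on $[0,1]$ and $\epsilon>0$ with $\epsilon|m|\leq1/2$, and put
$$
Y^\pm(w)=\mathbf 1\{U\leq\tfrac12\pm\epsilon m(w)\}.
$$
In both models the observed outcome is a fair coin independent of $(W,Z)$. With independent draws over units and dates, the models are observationally equivalent, and they have the stated monotonicity properties. ∎

**Proof of Proposition 2.** I use the following central limit theorem (Ibragimov and Linnik, 1971, Theorem 18.5.3). Let a strictly stationary sequence have a finite moment of order $2+\delta$ and strong mixing coefficients with $\sum_s\alpha(s)^{\delta/(2+\delta)}<\infty$. Then its centered partial sums, divided by $\sqrt T$, converge to a normal law, which may be degenerate.

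With $\delta=4$, these conditions hold for every linear combination of the cross-sectional averages of $b(Z)b(Z)'$, $b(Z)W^{k_r+1}$ and $b(Z)W^{k_r}Y$, where $b=b_{k_r+1}$ and $r$ ranges over the rungs. The estimators are smooth functions of the time averages of these variables, because the population Gram matrices are nonsingular. By the Cramér–Wold device and the delta method, $\sqrt T(\hat\Gamma-\Gamma)$ is asymptotically normal, jointly over all rungs.

The first-stage moment is zero before the rung in (2) and positive at that rung. Since the estimation errors are $O_p(T^{-1/2})$, we have $\Pr(\hat r=r)\to1$. The delta method for the ratio and (2) complete the proof. ∎
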